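# Best possible accuracy of first-order formulations for restoring piecewise smooth signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The restoration of a one-dimensional signal from $n$ samples with independent Gaussian or bounded noise is considered. Suppose that the signal is piecewise $C^2$, that its slope is discontinuous at some point, and that a slope strictly between the two one-sided values occurs at a point of nonzero curvature. We prove that, with overwhelming probability, no regularizer invariant under permutations of the first differences gives a mean square error below a constant times $n^{-3/4}$. The regularizer may be nonconvex and may depend on $n$ and on the true signal. It must not depend on the noise, but its weight may. The bound is attained by two smooth, strictly convex formulations, based on $\sqrt{t^2+\varepsilon}$ and on the Huber function with threshold above the largest slope. In contrast, for a signal with a jump and a nonconstant piece, no power $|t|^s$, $1\le s\le2$, improves on the order $n^{-2/3}$ of total variation.

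## 1. Introduction

The purpose of this paper is to determine how well a noisy signal with edges and smooth parts can be restored by penalizing its first differences. Bounded variation (BV) regularization [1, 2] keeps edges but turns slopes into staircases. Kärkkäinen, Majava and Mäkelä [3] asked whether simple strictly convex modifications recover the smooth parts better. They compared three of them numerically, the $s$-, $\delta$- and $\varepsilon$-formulations, found the reconstructions nearly the same, and concluded that adaptivity is needed, which often costs convexity. Two questions remain. Does any of the three really improve on BV? How much more could be gained by an arbitrary, possibly nonconvex, function of the gradient?

We answer both questions in one dimension, for the mean square error with $n$ samples and independent Gaussian or bounded noise.

- For every piecewise $C^2$ signal satisfying the kink condition (K) of section 2, **every** first-order regularizer fixed independently of the noise has error at least $cn^{-3/4}$, whatever its weight (theorem 5.1). This covers the discrete Mumford–Shah model [4], the Potts model, the Perona–Malik energy [5] and the gradient-driven adaptive formulations [6, 7].
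- The $\varepsilon$-formulation attains the order $n^{-3/4}$. So does the $\delta$-formulation if $\delta$ exceeds the largest slope (theorem 3.1).
- If the signal has a jump and a nonconstant piece, the $s$-formulation has error at least $cn^{-2/3}$ for all choices of its parameters (theorem 4.1).

For these signals, two of the formulations in [3] are therefore optimal in order among all first-order formulations, and nonconvexity can improve only the constant. The whole class falls short of the order $n^{-4/5}$, which wavelet shrinkage reaches up to a logarithmic factor [8].

The order $n^{-2/3}$ for BV regularization is due to Mammen and van de Geer [9]. It holds for the Potts model up to a logarithmic factor [10]. The structure of one-dimensional solutions with smoothed BV terms is studied in [11, 12], and related sparse-plus-smooth estimators in [13, 14]. To our knowledge, the faster order on signals with unknown jumps has not been proved for the $\delta$- or the $\varepsilon$-formulation. It comes from balancing a variance $1/(nh)$ against a boundary-layer error $h^3$, a mechanism familiar from quadratic smoothing splines [15].

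Lower bounds for whole classes of methods are known for linear smoothers [16], for convex penalties in high-dimensional regression [17], and for local minima of separable penalties with unfavourable designs [18]. Theorem 5.1 concerns global minimizers for an individual signal and requires neither convexity nor separability. Its proof combines a rearrangement construction with the concentration of localized suprema, a tool used for convex least squares in [19].

The formulations are described in section 2. Sections 3 and 4 treat the three formulations of [3]. The general lower bound is proved in section 5, and the results are compared in section 6.

## 2. Description of the formulations

A function $f$ on $[0,1]$ is *piecewise $C^\alpha$*, $1<\alpha\le2$, if finitely many breakpoints divide $[0,1]$ into pieces on which $f$ is $C^\alpha$ up to the endpoints. At a breakpoint, $f$ takes one of its one-sided limits. We write $\|f'\|_\infty$ for the largest absolute slope on the pieces, and $f$ also for the vector with components $f_i=f(i/n)$. The data and the error of a reconstruction $u\in\mathbb R^n$ are

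$$z=f+\xi,\qquad e(u)^2=\frac1n|u-f|^2,$$

where $|\cdot|$ is the Euclidean norm.

The $\xi_i$ are independent and have a common fixed law, Gaussian or bounded, with mean zero and variance $\eta^2>0$. In both cases, every convex $K$-Lipschitz function $\Phi$ satisfies

$$\mathbb P\big(|\Phi(\xi)-\mathbb E\Phi(\xi)|\ge Kt\big)\le Ce^{-ct^2},\qquad t>0, \tag{1}$$

with constants depending only on the law. This is Gaussian concentration in the first case and Talagrand's inequality in the second [20]. Throughout, $c$ and $C$ denote positive constants independent of $n$, and $x\asymp y$ means $cy\le x\le Cy$.

We consider the problems

$$\min_{u\in\mathbb R^n}\ \tfrac12|u-z|^2+gR(u),\qquad g>0. \tag{2}$$

Let $(Du)_i=n(u_i-u_{i-1})$. The usual choice is $R(u)=\sum_{i=2}^n\psi((Du)_i)$. The $s$-, $\delta$- and $\varepsilon$-formulations correspond to

$$\psi_s(t)=\frac{|t|^s}{s},\qquad 
\psi_\delta(t)=\begin{cases}t^2/(2\delta),&|t|\le\delta,\\ |t|-\delta/2,&|t|>\delta,\end{cases}\qquad 
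\psi_\varepsilon(t)=\sqrt{t^2+\varepsilon},$$

with $1\le s\le 2$ and $\delta,\varepsilon>0$. These are the problems of [3] with $\mu=0$ and the boundary treatment of remark 6.1 there. Their solutions satisfy

$$u_i-z_i=ng(\lambda_{i+1}-\lambda_i),\qquad \lambda_1=\lambda_{n+1}=0,\qquad \lambda_i\in\partial\psi((Du)_i)\quad(2\le i\le n). \tag{3}$$

For a permutation $\pi$ of $\{1,\dots,n\}$ fixing $1$, define the *rearrangement*

$$(T_\pi u)_i=u_1+\sum_{j=2}^i\big(u_{\pi(j)}-u_{\pi(j)-1}\big).$$

**Definition 2.1.** A function $R:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, not identically $+\infty$, is a *first-order regularizer* if $R(T_\pi u)=R(u)$ for all $u$ and $\pi$.

Thus $R$ is any function of $u_1$, $u_n$ and the histogram of $Du$. Every $\psi$ is allowed, including $\min\{t^2,a\}$, $\mathbf 1_{t\ne0}$, $\log(1+at^2)$ and $|t|^{s(|t|)}$. So are hard constraints on $Du$ that ignore its order, and nonseparable penalties such as the discrete versions of those in [11].

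The lower bound needs an assumption on $f$, since step functions can be restored much faster [10].

**Condition (K).** The signal $f$ is piecewise $C^2$. There are a breakpoint $x_0$ and an interior point $x_1$ of a piece such that $f''(x_1)\ne0$ and $f'(x_1)$ lies strictly between $f'(x_0-)$ and $f'(x_0+)$.

**Remark 2.1.** The signal may or may not jump at $x_0$. Condition (K) is stable under small $C^2$ perturbations of the pieces. An example is $f(x)=x^2$ for $x<1/2$ and $f(x)=0$ otherwise.

## 3. Error estimate for the δ- and ε-formulations

We start from a duality estimate of a standard kind (cf [21]). Let $\psi^*$ be the convex conjugate of $\psi$, and put $\Gamma(t,p)=\psi(t)+\psi^*(p)-pt$.

**Lemma 3.1.** *Let $u$ satisfy (3). For every $p\in\mathbb R^{n+1}$ with $p_1=p_{n+1}=0$,*

$$|u-f|^2\le\sum_{i=1}^n\big(\xi_i+ng(p_{i+1}-p_i)\big)^2+2g\sum_{i=2}^n\Gamma((Df)_i,p_i). \tag{4}$$

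**Proof.** Put $w=u-f$ and $r_i=\xi_i+ng(p_{i+1}-p_i)$. Summation by parts in (3) gives

$$(w-r)^Tw=g\sum_{i=2}^n(p_i-\lambda_i)\big((Du)_i-(Df)_i\big).$$

With $t=(Df)_i$ and $t'=(Du)_i$, we have $\lambda_i(t'-t)\ge\psi(t')-\psi(t)$ and $p_it'-\psi(t')\le\psi^*(p_i)$. Hence the $i$th term is at most $\Gamma(t,p_i)$. Finally, $2(w-r)^Tw\ge|w|^2-|r|^2$. □

**Theorem 3.1.** *Let $f$ be piecewise $C^\alpha$ with $1<\alpha\le3/2$. Fix $\psi=\psi_\varepsilon$ with $\varepsilon>0$, or $\psi=\psi_\delta$ with $\delta>\|f'\|_\infty$. For $g=n^{-2/(2\alpha+1)}$, the solution of (2) satisfies*

$$\mathbb E\,e(u)^2\le Cn^{-2\alpha/(2\alpha+1)}.$$

*In particular, if $f$ is piecewise $C^2$, then $g=n^{-1/2}$ gives $\mathbb E\,e(u)^2\le Cn^{-3/4}$.*

**Proof.** Since $\psi(t)-|t|$ is bounded, $\psi^*$ is bounded on $[-1,1]$. Consequently

$$\Gamma(t,\operatorname{sign}t)\le C\quad(t\in\mathbb R),\qquad 
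\Gamma(t,p)\le C(p-\psi'(t))^2\quad(|t|\le\|f'\|_\infty,\ |p|\le1). \tag{5}$$

To check the second inequality, note that $\psi''\ge c$ on a neighbourhood of $[-\|f'\|_\infty,\|f'\|_\infty]$. If $p$ is close to $\psi'(t)$, then $p=\psi'(t')$ with $|t'-t|\le C|p-\psi'(t)|$, and $\Gamma(t,p)\le(\psi'(t)-p)(t-t')$. For the other $p$, boundedness of $\Gamma$ suffices. Note also that $\psi'$ is Lipschitz and that $a=1-\psi'(\|f'\|_\infty)>0$.

Let $n$ be large, $h=\sqrt g$ and $m=nh$. Then $nh^3\le nh^{2\alpha}=1/h$. We construct a vector $p$ for which the right-hand side of (4) has expectation $O(1/h)$.

*The deterministic part.* Call an index $i$ singular if $i\in\{1,n+1\}$ or if the samples $i-1$ and $i$ belong to different pieces. Attach the value $0$ to the indices $1$ and $n+1$, and the value $\operatorname{sign}(Df)_i$ to each other singular index. For any $i$, let $d_i$ be the distance to a nearest singular index and $\sigma_i$ the value attached to that index.

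Divide each interval between consecutive singular indices by integer knots, including its endpoints, with spacings between $m$ and $2m$. On this interval let $\bar q$ interpolate $\psi'((Df)_i)$ linearly between the knots. At an endpoint use the value at the neighbouring nonsingular index. Then

$$|\bar q_i|\le1-a,\qquad |\bar q_{i+1}-\bar q_i|\le Ch^{\alpha-1}/m,$$

and $|\bar q_i-\psi'((Df)_i)|\le Ch^{\alpha-1}$ for nonsingular $i$.

Choose $\theta\in(1/2,1)$ so close to $1/2$ that $h^{1-\alpha}m^{1/2-\theta}$ is a positive power of $n$. Set

$$\chi_i=\min\{1,d_i/m\}^\theta,\qquad q_i=\chi_i\bar q_i+(1-\chi_i)\sigma_i .$$

Then $|q_i|\le1-a\chi_i$. Since $\theta>1/2$, we have $\sum(\chi_{i+1}-\chi_i)^2\le C/m$. It follows that

$$(ng)^2\sum_i(q_{i+1}-q_i)^2+g\sum_{i\text{ nonsingular}}\big(q_i-\psi'((Df)_i)\big)^2\le C(nh^3+nh^{2\alpha})\le C/h. \tag{6}$$

*The random part.* Let $\beta$ be the difference between the partial sums $\sum_{l<i}\xi_l$ and their linear interpolant at the knots. Between consecutive knots $k<k'$, the quantity $\xi_i-(\beta_{i+1}-\beta_i)$ is the mean of $\xi_k,\dots,\xi_{k'-1}$. Therefore

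$$\mathbb E\sum_i(\xi_i-\beta_{i+1}+\beta_i)^2\le\eta^2/h. \tag{7}$$

Moreover, $\beta_i$ is a linear form in $\xi$ whose coefficient vector has squared norm $(i-k)(k'-i)/(k'-k)\le\min\{d_i,m\}$. For $d_i\ge1$,

$$ng\chi_i\big/\sqrt{\min\{d_i,m\}}\ge h^{1-\alpha}m^{1/2-\theta}.$$

By (1), the event that $|\beta_i|\le a\,ng\chi_i$ for all $i$ fails with probability smaller than any power of $1/n$.

On this event take $p=q-\beta/(ng)$. Then $|p_i|\le1$, and $p_i=\sigma_i$ at the singular indices. By (4)–(7), the event contributes at most $C/h+Cg\,nm/(ng)^2\le C/h$ to $\mathbb E|u-f|^2$. On its complement take $p=q$. This gives $|u-f|^2\le2|\xi|^2+C/h$, whose contribution is $o(1)$ by the Cauchy–Schwarz inequality. Hence $\mathbb E\,e(u)^2\le C/(nh)$. □

**Remark 3.1.** For Gaussian noise, $n^{-2\alpha/(2\alpha+1)}$ is the minimax order on a $C^\alpha$ ball even without breakpoints [22]. For $1<\alpha\le3/2$, the unknown jumps thus cost nothing in order.

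## 4. Lower bound for the s-formulation

The next result also shows that the threshold $\|f'\|_\infty$ in theorem 3.1 cannot be lowered.

**Theorem 4.1.** *Let $f$ be piecewise $C^\alpha$, $\alpha>1$, with $\|f'\|_\infty>0$. In each of the following cases there is $c>0$ such that, with probability tending to one, all the indicated solutions of (2) satisfy $e(u)^2>cn^{-2/3}$:*

*(a) $\psi=\psi_\delta$ with a fixed $\delta<\|f'\|_\infty$, and all $g>0$;*

*(b) $\psi=\psi_s$ with all $1\le s\le2$ and all $g>0$, provided that $f$ has a jump.*

**Proof.** After changing the signs of $f$ and $\xi$ if necessary, there is an interval inside a piece on which $t_1+\zeta\le f'\le t_2-\zeta$, with $t_1,\zeta>0$. In case (a) we can take $t_1>\delta$.

Let $m=\lfloor n^{2/3}\rfloor$, and place $\asymp n^{1/3}$ disjoint runs of $9m$ samples in this interval. Call a run good if $\sum_{i\le l<j}\xi_l\le-2\sqrt m$ for every $i$ in its first third and every $j$ in its last third. These events are independent, and their probability is bounded away from zero by Donsker's theorem. With probability tending to one, at least $c_1n^{1/3}$ runs are good.

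Suppose that a solution $u=f+w$ has $|w|^2\le cn^{1/3}$. On some good run, $\sum w_l^2\le c/c_1$. If $c$ is small, (3) gives

$$ng(\lambda_j-\lambda_i)=\sum_{i\le l<j}(w_l-\xi_l)\ge\sqrt m$$

for all $i$ in the first third and $j$ in the last third of this run.

In each third, both the first $m$ and the last $m$ samples contain one with $|w_l|\le\sqrt{c/(c_1m)}$. The mean of $Dw$ between these two samples is at most $\zeta$ in absolute value if $c$ is small. We can therefore choose $i$ and $j$ with $(Du)_i\ge t_1$ and $(Du)_j\le t_2$. By monotonicity of $\partial\psi$,

$$\sqrt m\le ng\big(\psi'(t_2)-\psi'(t_1)\big).$$

The right-hand side vanishes in case (a) and for $s=1$, which is a contradiction. For $1<s\le2$ we obtain

$$\sqrt m\le C_1\,ng(s-1), \tag{8}$$

with $C_1$ independent of $s$ and $c$.

Now consider a jump of height $J$. We take $J>0$; for $J<0$, reverse the signs in the rest of the proof. Put $k=\lceil10^4cn^{1/3}/J^2\rceil$ and $t=nJ/(4k)$, so that $t\to\infty$. Any $k$ consecutive samples contain one with $|w_l|\le J/100$.

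Such samples among the $k$ nearest on each side of the jump yield an index $i$ with $(Du)_i\ge t$. Such samples in the first and third groups of $k$ to the right of the jump yield an index $j$ with $(Du)_j\le\|f'\|_\infty+nJ/(50k)\le t/2$. Thus

$$ng(\lambda_i-\lambda_j)\ge ng\big(t^{s-1}-(t/2)^{s-1}\big)\ge ng(s-1)\log2 .$$

By (3), the left-hand side is at most the sum of $|w_l|+|\xi_l|$ over the $4k$ samples involved. By the Cauchy–Schwarz inequality and the law of large numbers, this sum is at most $C_2cn^{1/3}$ with probability tending to one, where $C_2$ does not depend on $c$. For small $c$ this contradicts (8). The events used do not depend on $s$ or $g$. □

## 5. Rearrangement method: description and analysis

For a general first-order regularizer there is no optimality condition like (3), so we construct a competitor directly. Suppose that a reconstruction is very accurate. We exchange a few blocks of its differences next to the kink for blocks of intermediate slope from the curved part. This rounds the kink and allows the curved part to be shuffled into a zigzag whose teeth can be flipped independently. The regularizer does not change, while the flips can be chosen to fit the noise.

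The reconstruction is itself unknown and depends on the noise. Its errors must not accumulate in the shuffle, which is the purpose of lemma 5.1(iii). Its own fit to the noise must not be lost, which is dealt with in section 5.3.

### 5.1. Description of the shuffle

In this subsection $d_j=1+\min\{j,L-j\}$, and the constants depend only on $\kappa$.

**Lemma 5.1.** *Let $\kappa\ge1$, let $L$ be large, and let $a_1,\dots,a_L$ and $V_0,\dots,V_L$ satisfy*

$$1/\kappa\le a_{i+1}-a_i\le\kappa,\qquad d_j/\kappa\le V_j\le\kappa d_j,\qquad|V_{j+1}-V_j|\le\kappa .$$

*There is a set $\Sigma$ of at most $L^{C\sqrt L}$ permutations of $\{1,\dots,L\}$ with the following properties.*

*(i) For all $\sigma\in\Sigma$ and all $j$,*

$$|\sigma(j)-j|\le C\sqrt L,\qquad\Big|\sum_{i\le j}(a_{\sigma(i)}-a_i)-V_j\Big|\le C\sqrt L .$$

*(ii) For each $\sigma\in\Sigma$ there are at least $cL$ disjoint pairs $\{j,j+1\}$ with $|\sigma(j+1)-\sigma(j)|\ge c\sqrt L$.*

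*(iii) For any real $y_0,\dots,y_L$, some $\sigma\in\Sigma$ satisfies*

$$\sum_{j=0}^L\Big(y_0+\sum_{i\le j}(y_{\sigma(i)}-y_{\sigma(i)-1})\Big)^2\le C\sum_{j=0}^Ly_j^2 .$$

The permutations are constructed as follows. Put $\gamma=1/(48\kappa)$ and $\Lambda=60\kappa$. Divide $\{1,\dots,L\}$ from left to right into *windows*, the window starting at $i$ having $1+\lfloor\gamma\sqrt{d_i}\rfloor$ elements. This number is at most $d_i$, so the last window ends exactly at $L$. The window containing $i$ has $\asymp\sqrt{d_i}$ elements, and there are $O(\sqrt L)$ windows.

Choose one element $i$, called a *cut*, in each even-numbered window, and separate $i$ from $i+1$. Colour the resulting *segments* red and blue alternately. For a set $X$ of $j$ elements, write

$$U(X)=\sum_{i\in X}a_i-\sum_{i\le j}a_i .$$

Let $d_*$ be a sufficiently large integer depending on $\kappa$.

**Algorithm 5.1 (shuffle).**

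*Step 1.* Set $j=d_*$ and $X=\{1,\dots,j\}$. While $U(X)\le V_j$, replace the largest red element of $X$ by the smallest blue element outside $X$. Let $\sigma(1),\dots,\sigma(j)$ list $X$ in increasing order.

*Step 2.* Let $\sigma(j+1)$ be the smallest blue element outside $X$ if $U(X)\le V_j$, and the smallest red element outside $X$ otherwise. Add it to $X$ and increase $j$ by one.

*Step 3.* If $j<L-d_*$, go to step 2. Otherwise list the remaining elements in increasing order and stop.

**Proof of lemma 5.1.** Let $\Sigma$ consist of the outputs for all choices of the cuts, of which there are at most $L^{C\sqrt L}$. The estimates below also show that the algorithm is well defined.

*Local estimates.* Let $d_j\ge d_*$ and $\ell=\sqrt{d_j}$. On $N_j=\{i:|i-j|\le3\Lambda\ell\}$, the ratio $d_i/d_j$ is as close to one as we wish if $d_*$ is large. A segment meeting $N_j$ contains one window and is contained in three, so it has between $\gamma\ell/2$ and $4\gamma\ell$ elements. In two adjacent such segments, each colour has a share of at least $1/9$. Discarding at most three segments, we conclude that each colour has a share of at least $1/18$ in any subinterval of $N_j$ with at least $24\gamma\ell$ elements.

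Call $X$ *regular* if, for some red $r$ and blue $b>r$, it consists of the red elements below $r$ and the blue elements below $b$. If $X$ has $j$ elements, then $[r,b)$ contains $j+1-r$ blue and $b-j-1$ red elements. Let $P$ count the pairs $i<i'$ in $[r,b)$ with $i$ red and $i'$ blue. Then $P=\sum_{i\in X}i-\sum_{i\le j}i$, so $P/\kappa\le U(X)\le\kappa P$. We claim that

$$U(X)\le2V_j\ \Rightarrow\ b-r\le\Lambda\ell,\qquad U(X)\ge V_j/2\ \Rightarrow\ b-r\ge\frac{\ell}{2\kappa}=24\gamma\ell. \tag{9}$$

If $b-r>\Lambda\ell$, then $[r,b)\cap N_j$ contains two disjoint intervals of at least $29\kappa\ell$ elements. This gives $P\ge(29\kappa\ell/18)^2>2\kappa^2\ell^2$ and proves the first implication. The second follows from $(b-r)^2\ge P\ge\ell^2/(2\kappa^2)$.

Suppose that both hypotheses in (9) hold. Then $j+1-r$ and $b-j-1$ lie in $[\ell/(36\kappa),\Lambda\ell]$. Put $\Delta_j=U(X)-V_j$, $c_0=1/(40\kappa^2)$ and $C_0=2\kappa\Lambda$. Adding an element $i$ to $X$ changes $\Delta$ by $a_i-a_{j+1}-(V_{j+1}-V_j)$. Hence adding $b$ raises $\Delta$, and adding $r$ lowers it, by an amount in $[c_0\ell,C_0\ell]$. The new set is regular, since $r$ or $b$ advances by at most $4\gamma\ell+1<b-r$.

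*The invariant.* We show that, for $d_*\le j\le L-d_*$,

$$X\text{ is regular and }|\Delta_j|\le2C_0\sqrt{d_j}. \tag{10}$$

Each exchange in step 1 gives a regular set and strictly increases $U$. The increase is at most $\kappa(8\gamma\ell+2)$ for the first exchange. By (9), it is at most $\kappa(\Lambda\ell+4\gamma\ell+1)$ for the later ones. Step 1 therefore ends with $0<\Delta_j\le C_0\ell$.

For large $d_*$, (10) implies both hypotheses in (9). Step 2 then gives

$$|\Delta_{j+1}|\le\max\{C_0\ell,\ |\Delta_j|-c_0\ell\}\le(2C_0-c_0)\ell\le2C_0\sqrt{d_{j+1}},$$

which proves (10) by induction.

*Properties (i) and (ii).* Property (i) follows from (9) and (10). The first and last $d_*$ positions involve only elements within a bounded distance of $1$ and $L$, respectively, so (i) holds there too.

As long as step 2 keeps choosing the same colour, $\Delta$ keeps its sign and $|\Delta|$ decreases by at least $c_0\sqrt{d_j}$ per step. By (10), the colour changes after a bounded number of steps. At each change with $L/3\le j\le2L/3$, two consecutive values of $\sigma$ differ by $b-r\ge c\sqrt L$. This proves (ii).

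*Property (iii).* Choose each cut to minimize $y_i^2$ in its window. Let $X_j=\{\sigma(1),\dots,\sigma(j)\}$. Let $\partial X_j$ consist of those $i\ge0$ for which exactly one of $i$ and $i+1$ belongs to $X_j\cup\{0\}$. The $j$th bracket in (iii) telescopes to $\sum_{i\in\partial X_j}\pm y_i$.

For $d_*\le j\le L-d_*$, each element of $\partial X_j$ is $r-1$, $b-1$ or a cut in $[r,b)$. By (9), there are boundedly many of them. It remains to count how often each index occurs.

A given index occurs as $r-1$ or $b-1$ for boundedly many $j$, because the colour keeps changing. A given cut $i$ lies in $[r,b)$ only if $i\in N_j$, hence for at most $C\sqrt{d_i}$ values of $j$. By the choice of the cut, $\sqrt{d_i}\,y_i^2$ is at most $C$ times the sum of $y^2$ over its window. Finally, the remaining $2d_*$ values of $j$ also have boundaries of bounded size. Summing these contributions proves (iii). □

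### 5.2. Rearrangement of a signal

Given an integer $m$, a *grid* consists of the nodes $i_b=i_0+bm\le n$, $b\ge0$, where $1\le i_0\le m$. Its *block* $b\ge1$ is $\{i_{b-1}+1,\dots,i_b\}$. A vector is *block-constant* if it is constant on each block and zero outside the blocks. We put

$$h=m/n,\qquad\nu=h\sqrt m .$$

**Proposition 5.1.** *Let $f$ satisfy (K). There are $c,C,h_0,\rho_0>0$, depending only on $f$, such that the following holds for $h\le h_0$ and $0<\rho\le\rho_0$.*

*The ball $\{w:|w|\le\rho\nu\}$ can be divided into at most $n^{C/\sqrt h}$ classes. To each class belong a grid, a vector $v$, disjointly supported vectors $\varphi_1,\dots,\varphi_k$ and permutations $\pi_\omega$, $\omega\in\{0,1\}^k$, with*

$$c/h\le k\le1/h,\qquad|v|\le C\nu,\qquad c\nu\sqrt h\le|\varphi_j|\le C\nu\sqrt h .$$

*For every $w$ in the class and every $\omega$,*

$$T_{\pi_\omega}(f+w)=f+v+\sum_{j=1}^k\omega_j\varphi_j+w\circ\pi_\omega+r, \tag{11}$$

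*where $r=r(w,\omega)$ is block-constant and $|r|\le C\rho\nu$.*

**Proof.** The statement is unchanged when $f$ is replaced by $-f$. We may therefore assume that $f''>0$ on a closed interval $I$ around $x_1$, lying in the interior of a piece. By (K), there are integers $q\ge1$ and $0\le q_1,q_2\le q$ such that the numbers

$$t_l=\frac{q_lf'(x_0-)+(q-q_l)f'(x_0+)}q,\qquad l=1,2,$$

lie in the interior of $f'(I)$ and satisfy $t_1<t_2$.

Fix $w$ in the ball. Averaging over $i_0$, choose a grid for which $y_b=w_{i_b}$ satisfies

$$\sum_by_b^2\le|w|^2/m\le\rho^2h^2. \tag{12}$$

Put $F_b=f_{i_b}-f_{i_{b-1}}$, $Y_b=y_b-y_{b-1}$ and $Q_b=F_{b+1}+\dots+F_{b+q}$. Then $|Y_b|\le2\rho h$. For blocks in $I$,

$$F_{b+1}-F_b\asymp h^2,\qquad Q_{b+1}-Q_b\asymp h^2,\qquad Q_b=qhf'(i_b/n)+O(h^2). \tag{13}$$

*Blocks at the kink.* Choose disjoint sets $G_1,G_2$ of $q$ blocks each, within distance $O(h)$ of $x_0$ and depending only on the grid. The set $G_l$ has $q_l$ blocks with both nodes strictly to the left of $x_0$ and $q-q_l$ blocks with both nodes strictly to the right.

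For $b\in G=G_1\cup G_2$, let $Z_b$ be $Y_b$ rounded towards zero to a multiple of $\rho h^{3/2}$. For the other blocks put $Z_b=0$. Then

$$\sum_{b\in G_l}(F_b+Z_b)=qh\big(t_l+O(\rho+h)\big).$$

If $h_0$ and $\rho_0$ are small, (13) provides indices $A<B$ with $B-A\asymp1/h$ such that the blocks $A+1,\dots,B+q$ lie in $I$ and

$$Q_A=\sum_{b\in G_1}(F_b+Z_b)+O(h^2),\qquad Q_B=\sum_{b\in G_2}(F_b+Z_b)+O(h^2). \tag{14}$$

*Replacement blocks.* There are $\asymp1/h$ indices $A'$ with $(Q_{A'}-Q_A)/(Q_B-Q_A)\in[1/4,1/3]$. For each of them choose $B'$ such that

$$Q_{A'}+Q_{B'}=Q_A+Q_B+O(h^2). \tag{15}$$

Each $B'$ occurs boundedly often. By (12), we can fix one such pair for which

$$|Y_b|\le C\rho h^{3/2}\quad\text{on}\quad H=\{A'+1,\dots,A'+q\}\cup\{B'+1,\dots,B'+q\}. \tag{16}$$

*The shuffled blocks.* List $\{A+1,\dots,B+q\}\setminus H$ as $b(1)<\dots<b(L)$, where $L=B-A-q\asymp1/h$. Telescoping gives

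$$S_j:=\sum_{i\le j}(F_{A+q+i}-F_{b(i)})=
\begin{cases}
Q_{A+j}-Q_A,&j\le A'-A,\\
Q_{A'}-Q_A,&A'-A\le j\le B'-A-q,\\
Q_B-Q_{A+q+j}+O(h^2),&j\ge B'-A-q,
\end{cases}$$

where (15) is used in the last line. By (13), lemma 5.1 applies to $a_i=F_{b(i)}/h^2$ and $V_j=S_j/h^2+C$, with $C$ and $\kappa$ depending only on $f$.

Choose $\sigma$ by part (iii) of the lemma for the sequence $y'_j=y_A+\sum_{i\le j}Y_{b(i)}$. By (16), $y'_j=y_{b(j)}+O(\rho h^{3/2})$ for $j\ge1$. Hence $\sum_j(y'_j)^2\le C\rho^2h^2$.

Define a permutation $\pi$ of the blocks, with position $j$ receiving block $\pi(j)$, as follows.

- The positions in $G$ receive the blocks in $H$.
- The positions $A+1,\dots,A+q$ receive $G_1$, and $B+1,\dots,B+q$ receive $G_2$.
- The position $A+q+j$ receives $b(\sigma(j))$, for $1\le j\le L$.

The first two assignments are made in increasing order, and all other blocks stay in place. We extend $\pi$ to the samples, keeping the order within each block.

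Choose $k\asymp1/h$ pairs as in lemma 5.1(ii). Let $\pi_\omega$ be obtained from $\pi$ by exchanging the two blocks of the $j$th pair whenever $\omega_j=1$.

The class of $w$ is specified by $(i_0,Z,A,B,A',B',\sigma)$. There are at most $n^C$ choices for the first six entries. They determine $\Sigma$, so there are at most $n^{C/\sqrt h}$ classes.

*Accumulated displacements.* For a sequence $x$ indexed by the blocks, put $E_j(x)=\sum_{i\le j}(x_{\pi(i)}-x_i)$. We claim that

$$\sum_jE_j(F+Z)^2\le Ch^2,\qquad\sum_jE_j(Y-Z)^2\le C\rho^2h^2. \tag{17}$$

For the first estimate, consider the three groups of positions receiving $H$, $G_1$ and $G_2$. By (14) and (15), each completed group contributes $O(h^2)$ to $E_j(F+Z)$. An incomplete group contributes $O(h)$, and this happens for boundedly many $j$. The first $l$ shuffled positions contribute

$$h^2\sum_{i\le l}(a_{\sigma(i)}-a_i)-S_l=O(h^{3/2})$$

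by lemma 5.1(i). Since there are at most $1/h$ blocks, the first estimate follows.

For the second estimate, split $Y-Z$ according to its support. Blocks that stay in place contribute nothing. The blocks in $G\cup H$ contribute $O(\rho h^{3/2})$ to each $E_j$, by the rounding and (16). The listed blocks contribute only for $A<j<B+q$, and there they contribute

$$\Big(y'_0+\sum_{i\le j'}(y'_{\sigma(i)}-y'_{\sigma(i)-1})\Big)-y'_{j''}.$$

Here $j'$ and $j''$ count the listed blocks in positions up to $j$ after and before the permutation, respectively. Each value of $j'$ or $j''$ occurs at most $q+1$ times. The choice of $\sigma$ now proves the second estimate.

Exchanging adjacent listed blocks $b,b'$ changes only one $E_j(Y)$, by $\pm(Y_b-Y_{b'})$, and changes no $E_j(Z)$. By (12), the second estimate in (17) therefore holds for every $\pi_\omega$, and $E_j(Z)$ does not depend on $\omega$.

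*The decomposition.* Suppose that position $j$ receives block $b$. At the $l$th sample of this position,

$$T_\pi f-f=E_{j-1}(F)+\big[(f_{i_{b-1}+l}-f_{i_{b-1}})-(f_{i_{j-1}+l}-f_{i_{j-1}})\big],$$

$$T_\pi w-w\circ\pi=E_{j-1}(Z)+\big[E_{j-1}(Y-Z)+y_{j-1}-y_{b-1}\big].$$

Both left-hand sides vanish outside the blocks. Let $r$ be the bracket in the second line, computed for $\pi_\omega$. It is block-constant, and $|r|^2\le Cm\rho^2h^2=C\rho^2\nu^2$.

Let $v$ be $E_{j-1}(F+Z)$ plus the bracket in the first line, computed for $\pi$. It depends only on the class. That bracket is $O(h)$ in the $4q$ positions receiving $G\cup H$. It is $O(|b-j|h^2)=O(h^{3/2})$ in the shuffled positions and zero elsewhere. By (17), $|v|^2\le Cmh^2=C\nu^2$.

Finally, exchanging a chosen pair $b,b'$ changes $T_\pi f$ by a vector $\varphi$ supported on the two positions and independent of the other exchanges. Since $f''\asymp1$ on $I$, its $l$th entry in the first position has size $\asymp|b-b'|\,hl/n$. The same holds in the second position with $m-l$ in place of $l$. By lemma 5.1, $|b-b'|\asymp h^{-1/2}$, so $|\varphi|^2\asymp hm^3/n^2=h\nu^2$. Linearity of $T_{\pi_\omega}$ gives (11). □

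### 5.3. The general lower bound

**Theorem 5.1.** *Let $f$ satisfy (K). There are $c>0$ and $n_0$, depending only on $f$ and the noise law, with the following property. Let $n\ge n_0$, and let $R$ be any nonrandom first-order regularizer on $\mathbb R^n$. With probability at least $1-\exp(-cn^{1/4})$, every $u$ with $e(u)^2\le cn^{-3/4}$ admits a vector $\tilde u$ such that*

$$R(\tilde u)\le R(u),\qquad|\tilde u-z|^2\le|u-z|^2-cn^{1/4}. \tag{18}$$

*In particular, on this event every solution of (2), for every $g>0$, satisfies $e(u)^2>cn^{-3/4}$.*

**Proof.** Apply proposition 5.1 with $m=\lfloor\tau n^{3/4}\rfloor$. The small constants $\rho$ and $\tau$ are fixed at the end, and the constants $c_1$ and $C$ below do not depend on them. Put $\Theta=\nu/\sqrt h=h\sqrt n$. Then $\nu^2=h^2\sqrt n\,\Theta\le\tau^2\Theta$.

Fix a class $\mathcal C$, and let $P$ be the orthogonal projection onto its block-constant vectors. For each value $t$ of $R$ on $f+\mathcal C$, define

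$$W_t(x)=\sup\{x^Tw:\ w\in\mathcal C,\ R(f+w)\le t\}.$$

We claim that, except with probability $C\sqrt n\,e^{-c\rho^2/h}$,

$$|\xi^Tv|\le\rho\Theta,\qquad|P\xi|\le C/\sqrt h,\qquad\sum_{j=1}^k(\xi^T\varphi_j)_+\ge c_1\Theta, \tag{19}$$

$$W_t(\xi\circ\pi_\omega^{-1})\ge W_t(\xi)-C\rho\Theta\qquad\text{for all }t\text{ and }\omega. \tag{20}$$

The first two inequalities in (19) follow from (1), since $|v|\le C\nu$ and $P$ has rank at most $1/h$. For the third, (1) gives $\mathbb E(\xi^T\varphi)^4\le C|\varphi|^4$. Hölder's inequality then gives $\mathbb E(\xi^T\varphi)_+=\frac12\mathbb E|\xi^T\varphi|\ge c|\varphi|$. The sum in (19) thus has expectation at least $2c_1\Theta$ for some $c_1>0$. It is convex and $C\nu$-Lipschitz in $\xi$, so (1) applies again.

To prove (20), note that $W_t$ is convex, $\rho\nu$-Lipschitz and nondecreasing in $t$, with $0\le\mathbb EW_t(\xi)\le\rho\nu\eta\sqrt n$. Group the values of $t$ by the integer part of $\mathbb EW_t(\xi)/(\rho\nu)$. There are at most $C\sqrt n$ groups.

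The supremum and the infimum of $W_t$ over a group are pointwise limits of monotone sequences of these functions. They are therefore convex and $\rho\nu$-Lipschitz, and their expectations differ by at most $\rho\nu$. Apply (1) to both functions, at $\xi$ and at each $\xi\circ\pi_\omega^{-1}$, with deviation $C\rho\nu/\sqrt h$. These vectors all have the same distribution, and there are at most $2^{1/h}+1$ of them. For large $C$, a union bound proves (20) and the claim.

There are at most $\exp(Ch^{-1/2}\log n)$ classes, and $1/h\asymp n^{1/4}$ for fixed $\tau$. For large $n$, (19) and (20) therefore hold for all classes simultaneously with probability at least $1-\exp(-c'n^{1/4})$, where $c'>0$ depends on $\rho$ and $\tau$ but not on $R$.

On this event let $u=f+w$ with $|w|\le\rho\nu$, and let $\mathcal C$ be the class of $w$. Set $\omega_j=1$ exactly when $\xi^T\varphi_j>0$. By (20) with $t=R(u)$, there is $w'\in\mathcal C$ such that

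$$R(f+w')\le R(u),\qquad\xi^T(w'\circ\pi_\omega)\ge\xi^Tw-C\rho\Theta .$$

Take $\tilde u=T_{\pi_\omega}(f+w')$. Since $R$ is first-order, $R(\tilde u)\le R(u)$.

By (11), $|\tilde u-f|\le C\nu$. Moreover, $|\xi^Tr|\le|P\xi||r|\le C\rho\Theta$. Hence (11) and (19) give

$$\xi^T(\tilde u-f)\ge\xi^Tw+(c_1-C\rho)\Theta .$$

It follows that

$$|\tilde u-z|^2-|u-z|^2=|\tilde u-f|^2-|w|^2-2\xi^T(\tilde u-f-w)\le(C\tau^2+C\rho-2c_1)\Theta .$$

Fix $\rho$ and $\tau$ so small that the right-hand side is at most $-c_1\Theta$. Since $\Theta\asymp n^{1/4}$ and $\rho^2\nu^2/n=\rho^2h^3\asymp n^{-3/4}$, the theorem follows. □

**Remark 5.1.** The regularizer may be designed with full knowledge of $f$. By a union bound, it may also be selected after seeing the data from any fixed list of at most $\exp(cn^{1/4}/2)$ first-order regularizers. The failure probability is then at most $\exp(-cn^{1/4}/2)$. By (18), the error bound also applies to every $u$ whose cost in (2) exceeds the infimum by less than $cn^{1/4}/2$.

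## 6. Comparison of formulations

Table 1 collects the results for a signal that satisfies (K) and has a jump.

**Table 1.** Order of $e(u)^2$, in probability, with the best weight $g$.

| Regularization | Order | Reference |
|---|---|---|
| $\psi_s$, best $s\in[1,2]$ | $n^{-2/3}$ | theorem 4.1 and [9] |
| $\psi_\delta$, fixed $\delta<\lVert f'\rVert_\infty$ | at least $n^{-2/3}$ | theorem 4.1 |
| $\psi_\delta$, fixed $\delta>\lVert f'\rVert_\infty$ | $n^{-3/4}$ | theorems 3.1 and 5.1 |
| $\psi_\varepsilon$, fixed $\varepsilon>0$ | $n^{-3/4}$ | theorems 3.1 and 5.1 |
| any nonrandom first-order $R$ | at least $n^{-3/4}$ | theorem 5.1 |

For $\delta>\|f'\|_\infty$, the agreement between the $\delta$- and $\varepsilon$-formulations observed in [3] thus holds for the order of the error as well. Their agreement with the $s$-formulation does not. The ratio of the errors $e(u)$ grows only like $n^{1/24}$, however, which is consistent with the small differences found there for $n\le300$.

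The results also make precise what kind of adaptivity is needed. Under (K), no modification of $\psi$ fixed independently of the noise can improve the order $n^{-3/4}$. A fixed regularizer that does better in (2) must depend on the order in which the differences occur, for example through spatially varying terms or higher differences as in [2].

Theorem 5.1 does not cover local minimizers whose cost is far from optimal. Its proof is also specific to one dimension, because the gradients of an image cannot be permuted freely, and no claim is made here about two-dimensional problems.

## References

[1] Rudin L I, Osher S and Fatemi E 1992 Nonlinear total variation based noise removal algorithms *Physica* D **60** 259–68

[2] Chambolle A and Lions P L 1997 Image recovery via total variation minimization and related problems *Numer. Math.* **76** 167–88

[3] Kärkkäinen T, Majava K and Mäkelä M M 2001 Comparison of formulations and solution methods for image restoration problems *Inverse Problems* **17** 1977–95

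[4] Blake A and Zisserman A 1987 *Visual Reconstruction* (Cambridge, MA: MIT Press)

[5] Perona P and Malik J 1990 Scale-space and edge detection using anisotropic diffusion *IEEE Trans. Pattern Anal. Mach. Intell.* **12** 629–39

[6] Blomgren P, Chan T and Mulet P 1997 Extensions to total variation denoising *Proc. SPIE* **3162**

[7] Ito K and Kunisch K 2000 BV-type regularization methods for convoluted objects with edge, flat and grey scales *Inverse Problems* **16** 909–28

[8] Donoho D L and Johnstone I M 1994 Ideal spatial adaptation by wavelet shrinkage *Biometrika* **81** 425–55

[9] Mammen E and van de Geer S 1997 Locally adaptive regression splines *Ann. Statist.* **25** 387–413

[10] Boysen L, Kempe A, Liebscher V, Munk A and Wittich O 2009 Consistencies and rates of convergence of jump-penalized least squares estimators *Ann. Statist.* **37** 157–83

[11] Burger M, Papafitsoros K, Papoutsellis E and Schönlieb C-B 2015 Infimal convolution regularisation functionals of BV and $L^p$ spaces. Part I: the finite $p$ case, arXiv:1504.01956

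[12] Fuchs M, Müller J and Tietz C 2018 Signal recovery via TV-type energies, arXiv:1803.10519

[13] Chernozhukov V, Hansen C and Liao Y 2017 A lava attack on the recovery of sums of dense and sparse signals *Ann. Statist.* **45** 39–76

[14] Pein F 2021 Change-point regression with a smooth additive disturbance, arXiv:2112.03878

[15] Rice J and Rosenblatt M 1983 Smoothing splines: regression, derivatives and deconvolution *Ann. Statist.* **11** 141–56

[16] Sadhanala V, Wang Y-X and Tibshirani R 2016 Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers, arXiv:1605.08400

[17] Celentano M and Montanari A 2019 Fundamental barriers to high-dimensional regression with convex penalties, arXiv:1903.10603

[18] Zhang Y, Wainwright M J and Jordan M I 2015 Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators, arXiv:1503.03188

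[19] Chatterjee S 2014 A new perspective on least squares under convex constraint *Ann. Statist.* **42** 2340–81

[20] Ledoux M 2001 *The Concentration of Measure Phenomenon* (Providence, RI: American Mathematical Society)

[21] Burger M and Osher S 2004 Convergence rates of convex variational regularization *Inverse Problems* **20** 1411–21

[22] Tsybakov A B 2009 *Introduction to Nonparametric Estimation* (New York: Springer)
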